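# THE ROUND COMPLEXITY OF PREFERENTIAL G-OPTIMAL DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preferential G-optimal design spreads a comparison budget over prompts and responses so that every score is predicted with small variance. In dimension $d$, freezing a locally optimal response sampler at each prompt can give a design value of order $d^2$, whereas a planner who sees every response achieves order $d$. We determine what lies between these values when prompts exchange polynomial-size messages before freezing their samplers. With $r$ rounds, the last of which freezes the samplers, the minimax value is $\Theta(d^{1+1/r})$ for every fixed $r$. The upper bound changes the local optimality criterion in each round and holds for any number of prompts and responses. The lower bound applies to every randomized protocol. For polynomially many prompts, we also show that linear scaling takes $\Theta(\log d/\log\log d)$ rounds. The exponent $1+1/r$ carries over to Bradley–Terry score estimation.

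## 1 INTRODUCTION

A design for preference learning makes two choices: which prompts to label, and which responses to compare at each of them. Optimizing both together gives a worst-case prediction variance linear in the feature dimension $d$ (Kiefer & Wolfowitz, 1960). It also requires pooling the candidate responses of all prompts, and these sets can be very large.

Kim et al. (2026) avoid pooling. They freeze a G-optimal sampler at each prompt, optimize the prompt weights afterwards, and obtain value $O(d^2)$. Anonymous (2026) shows that this order is attained on a signed-axis family where joint allocation has value $d$. That example concerns one local rule applied once. It leaves open what the best local rules can do, and how quickly feedback between prompts repairs the loss.

We answer both questions. Each prompt sees only its own responses. It may post a short public message in each of $r-1$ rounds, and it freezes its sampler in round $r$. The best worst-case value is of order $d^2$ for one round, $d^{3/2}$ for two, and $d^{4/3}$ for three. Extrapolating this pattern suggests that linear scaling needs about $\log d$ rounds. A second protocol needs fewer, and it matches our lower bound.

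Our contributions are the following.

(1) **A schedule of local criteria.** Using Kiefer's criterion with exponent $1-1/t$ in round $t$ gives value at most $8d^{1+1/r}$ after $r$ rounds.

(2) **A lower bound for all protocols.** Every $r$-round protocol has worst-case value $\Omega(d^{1+1/r}/r)$, even with messages of size $\exp(d^{1/r})/d$.

(3) **The number of rounds for linear scaling.** With $m$ prompts, value $O(d)$ is attainable in $O(\log(md)/\log\log(md))$ rounds. This is optimal for $d\le m\le \mathrm{poly}(d)$.

(4) **Comparison complexity.** The same exponent governs score estimation from Bradley–Terry labels.

Section 2 reviews earlier work. Section 3 defines the model and gives the schedule. Section 4 presents the lower bound, Section 5 the faster protocol, and Section 6 the statistical consequence. Section 7 states what remains open. Every proof sketch is completed in the appendices.

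## 2 RELATED WORK

**Optimal experimental design.** Kiefer (1974) developed the equivalence theory for the matrix-mean criteria used in our schedule. For $n$ candidate vectors, an averaged multiplicative algorithm reaches G-value $(1+\varepsilon)d$ in $O(\varepsilon^{-1}\log(n/d))$ iterations (Cohen et al., 2019). We also average our iterates, but our round counts do not depend on the number of responses.

**Local and two-stage designs.** The closest works are Kim et al. (2026) and Anonymous (2026). We use the latter's log-determinant choice of prompt weights and its two-point testing argument. For random contexts, Ruan et al. (2021) found a similar quadratic loss for per-context G-optimal designs and reduced it to $O(d\log d)$ using the context distribution. Indyk et al. (2020) showed that one-round core-sets for spectral problems lose a factor of about $d$. Their hard instance hides a private direction beside a shared subspace by a random rotation, and ours nests that gadget.

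**Limited interaction.** Our round elimination follows Alon et al. (2015) and Assadi & Khanna (2018). For distributed maximum $k$-coverage with small messages, the latter prove that the $r$-round approximation factor lies between $k^{\Omega(1/r)}$ and $O(rk^{1/(r+1)})$. For distributed vertex cover, Bar-Yehuda et al. (2017) save a doubly logarithmic factor in rounds by showing that each round either makes a large multiplicative gain or uses up part of a bounded budget. That idea motivated our faster protocol, which also uses matrix exponential weights (Arora & Kale, 2007).

**The gap addressed here.** We know of no earlier work that gives the exponent for G-optimal design beyond one round. A prompt's useful directions are not a subset of a fixed ground set, and the matrices from different rounds do not commute. Both of our upper bounds address this through potentials on ellipsoids that enclose a prompt's response differences.

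## 3 MULTI-ROUND ALLOCATION WITH A SCHEDULE OF LOCAL CRITERIA

### 3.1 SETUP AND THE MULTI-ROUND OBJECTIVE

Fix $d\ge2$. An *instance* has a finite prompt set $\mathcal X$, a finite response set $\mathcal A$, and features $\phi(x,a)\in\mathbb R^d$ of norm at most one that affinely span $\mathbb R^d$ at every prompt. For response samplers $\pi=(\pi_x)$ and a prompt marginal $\mu$, set
$$y_{x,a}=\phi(x,a)-\mathbb E_{b\sim\pi_x}\phi(x,b),\qquad \Sigma_x=\mathbb E_{a\sim\pi_x}y_{x,a}y_{x,a}^\top,\qquad V_\mu=\sum_x\mu(x)\Sigma_x .$$
The value of the frozen samplers is
$$Q(\phi,\pi)=\inf_\mu\max_{x,a}\,y_{x,a}^\top V_\mu^{-1}y_{x,a},$$
where a singular $V_\mu$ counts as $+\infty$. The leverages average to $\operatorname{tr}(V_\mu^{-1}V_\mu)$, so $Q\ge d$.

An *$r$-round protocol with message size $B$* proceeds as follows.

- In each of the first $r-1$ rounds, all prompts simultaneously post a public message. A message contains at most $B$ bits and the features of at most $B$ of the sender's responses.
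- In round $r$, each prompt freezes a sampler $\pi_x$.

Each action may depend on the prompt's identity and features, all earlier messages, and shared randomness. Define
$$Q_r(d,m,B)=\inf_{\text{protocols}}\ \sup_{\text{instances with }|\mathcal X|\le m}\ \mathbb E\,Q(\phi,\pi).$$
The two-stage design of Kim et al. is a one-round protocol. Below, $c$ and $C$ denote positive absolute constants, and logarithms are natural.

Centering can be handled through the half-differences
$$Z_x=\{(\phi(x,a)-\phi(x,b))/2:\ a,b\in\mathcal A\}.$$

**Lemma 1.** *Suppose each prompt holds a distribution on $Z_x$ with second moment $M_x$. It can locally choose a sampler so that, for every invertible mixture $W=\sum_x\mu(x)M_x$,*
$$Q(\phi,\pi)\le4\max_{x,\ z\in Z_x}z^\top W^{-1}z .$$

*Proof.* Draw a pair from the given distribution, and select one of its two responses by a fair coin. The law of total covariance gives $\Sigma_x\succeq M_x$. Each $y_{x,a}$ lies in $2\operatorname{conv}Z_x$, and the quadratic form is convex. ∎

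### 3.2 A SCHEDULE OF KIEFER DESIGNS

The set $\mathcal P_x=\{P\succ0:\ z^\top Pz\le1\text{ for all }z\in Z_x\}$ describes the centered ellipsoids enclosing $Z_x$. For $S\succ0$ and an integer $p\ge0$, define
$$\Phi_{x,p}(S)=\min_{P\in\mathcal P_x}\operatorname{tr}\big[(S^{1/2}PS^{1/2})^{-p}\big].$$
Thus $\Phi_{x,0}=d$. For $p\ge1$, a minimizer satisfies $S^{-1}\preceq\Phi_{x,p}(S)^{1/p}P$, so
$$\max_{z\in Z_x}z^\top S^{-1}z\le\Phi_{x,p}(S)^{1/p}.\tag{1}$$
The next lemma lets a prompt raise the exponent by one before it knows what the other prompts will propose.

**Lemma 2.** *For every $p\ge0$ and $S\succ0$, there is a distribution on $Z_x$ whose second moment $M\succ0$ satisfies*
$$\Phi_{x,p+1}\Big(\frac{pS+H}{p+1}\Big)\le\Phi_{x,p}(S)\operatorname{tr}(H^{-1}M)\qquad\text{for every }H\succ0 .$$

*Proof sketch.* When $S=I$, the Lagrange multipliers of the optimal ellipsoid give $M\propto P^{-p-1}$. The Lieb–Thirring inequality separates $P$ from the new average, and the arithmetic–geometric mean inequality compares that average with $H$. Appendix A gives the details.

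For $p=0$ this distribution is the local G-optimal design on $Z_x$. For $p\ge1$ it maximizes Kiefer's criterion $\operatorname{tr}[(S^{-1/2}MS^{-1/2})^{p/(p+1)}]$.

Start from $\bar H_0=I$. In round $t$, prompt $x$ computes $M_{x,t}$ from Lemma 2 with $p=t-1$ and $S=\bar H_{t-1}$. Let $\mu_t$ maximize $\log\det\sum_x\mu(x)M_{x,t}$, and put
$$H_t=d\sum_x\mu_t(x)M_{x,t},\qquad \bar H_t=\frac1t\sum_{s\le t}H_s .$$
The matrix $\bar H_r/d$ is the second moment of a distribution on prompts and response pairs.

**Theorem 3.** *For every instance and every $r\ge1$,*
$$\boxed{\max_{x,\ z\in Z_x}z^\top(\bar H_r/d)^{-1}z\le d^{1+1/r}.}\tag{2}$$
*Consequently, $Q_r(d,m,B)\le8d^{1+1/r}$ for every $m$ and every $B\ge2d^2$.*

*Proof sketch.* Optimality of $\mu_t$ gives $\operatorname{tr}(H_t^{-1}M_{x,t})\le1$ at every prompt. The potential therefore stays at most $d$ while its exponent rises to $r$. A prompt only needs to post the support of its design. Centering costs a factor four, and freezing before $\mu_r$ is known costs a factor two.

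The bound (2) equals $d^2$ at $r=1$ and tends to the Kiefer–Wolfowitz value $d$ as $r$ grows.

## 4 A NESTED FAMILY FOR ARBITRARY PROTOCOLS

In the hard family, every prompt owns one special direction. Its other responses lie mostly in subspaces shared with other prompts, and the two kinds look the same locally. A round of messages can reveal a shared subspace. We nest the construction $r$ times, so that revealing one shared subspace leaves smaller copies of the same problem.

**Proposition 4.** *Suppose $d^{1/r}\ge\max\{2(r+1),\log(Bd)\}$. For every $r$-round protocol, there is an instance with at most $d$ prompts on which the following holds with probability at least $1/3$. For every $\mu$, some unit vector $v$ and some centered feature $y_{x,a}$ satisfy*
$$|v^\top y_{x,a}|\ge\tfrac12,\qquad v^\top V_\mu v\le Cr\,d^{-1-1/r}.$$

*Proof sketch.* Let $\alpha\asymp d^{1/r}/r$. There are $\Omega(d)$ orthonormal special directions, and every other response has squared projection $O(1/\alpha)$ on their span. Round elimination shows that a prompt places expected mass $O(1/\alpha)$ on its special pair. A total variance of $O(1/\alpha)$ is then divided among $\Omega(d)$ directions. Appendix B gives the construction and proof.

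**Theorem 5.** *If $m\ge d$ and $\log(Bd)\le d^{1/r}$, then*
$$\boxed{Q_r(d,m,B)\ge\frac cr\,d^{1+1/r}.}$$

*Proof.* If $d^{1/r}<2(r+1)$, use $Q\ge d$. Otherwise, combine Proposition 4 with $y^\top V^{-1}y\ge(v^\top y)^2/(v^\top Vv)$. ∎

## 5 LINEAR SCALING IN SUBLOGARITHMICALLY MANY ROUNDS

Theorem 3 reaches linear value after $\log d$ rounds. Because of its factor $1/r$, Theorem 5 excludes linear value only up to order $\log d/\log\log d$. For polynomially many prompts, the lower bound gives the correct order.

**Theorem 6.** *Let $L=\log(md)$ and $B\ge2d^2$. Then*
$$\boxed{Q_r(d,m,B)\le Cd\qquad\text{whenever } r\ge\frac{CL}{\log(2+L)}.}$$

*Proof sketch.* After a warm start from Theorem 3, each prompt shrinks a local ellipsoid while the global design grows. A soft minimum of their relative eigenvalues defines a logarithmic potential, together with a distribution on poorly covered directions. The protocol finishes once this potential has fallen by $2L$.

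Let $K$ be a small power of $L$. A round that lowers the potential by much less than $\log K$ must leave the distribution spread over at least $d/K^2$ dimensions. Among $16K^3$ such distributions, many must overlap. An overlap means that an earlier update improved a direction that still carries weight, and this also lowers the potential. The average decrease is therefore $\Omega(\log K)$ per round. Appendix C gives the protocol and proof.

**Corollary 7.** *Let $m\ge d$ and $B\ge2d^2$ be bounded by a fixed polynomial in $d$. Then $Q_r=\Theta(d^{1+1/r})$ for every fixed $r$. Moreover, $\Theta(\log d/\log\log d)$ rounds are necessary and sufficient for $Q_r=O(d)$.*

*Proof.* Theorems 3 and 5 give the first claim, and Theorem 6 gives sufficiency. If $r\le\log d/(2\log\log d)$, then $d^{1/r}\ge\log^2d$. Theorem 5 then gives $Q_r\ge cd\log d$ for large $d$. ∎

## 6 COMPARISON COMPLEXITY UNDER BRADLEY–TERRY LABELS

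Each of $n$ independent comparisons draws $x\sim\mu$ and two independent responses $a,b\sim\pi_x$. Its label is Bernoulli with mean $\sigma(\theta^\top[\phi(x,a)-\phi(x,b)])$, where $\sigma$ is the logistic function and $\|\theta\|\le R$.

**Corollary 8.** *On the instance and event of Proposition 4, let $0<\varepsilon\le R/4$ and $n\le c\,d^{1+1/r}/(r\varepsilon^2)$. For every $\mu$ and every estimator,*
$$\sup_{\|\theta\|\le R}\max_{x,a}\mathbb E_\theta\big[(y_{x,a}^\top(\widehat\theta-\theta))^2\big]\ge\tfrac38\varepsilon^2 .$$
*Conversely, on every instance, maximum likelihood under the design of Theorem 3 gives each $\sqrt n\,y_{x,a}^\top(\widehat\theta-\theta)$ asymptotic variance at most $4d^{1+1/r}/\sigma'(2R)$.*

*Proof.* Compare $\theta=0$ with $\theta=4\varepsilon v$. One centered score changes by at least $2\varepsilon$. The divergence of $\mathrm{Bernoulli}(1/2)$ from $\mathrm{Bernoulli}(\sigma(s))$ is $\log\cosh(s/2)\le s^2/8$, and feature differences have second moment $2V_\mu$. The total divergence is thus at most $4n\varepsilon^2v^\top V_\mu v\le1/8$. By Pinsker's inequality, the two error probabilities of any test sum to at least $3/4$. Testing by the nearer score gives the risk bound.

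For the converse, the Fisher information per comparison dominates $2\sigma'(2R)V_\mu$. Classical asymptotic normality of maximum likelihood gives the claim. ∎

## 7 CONCLUSION

The quadratic value of two-stage design is the first term of the sequence $d^{1+1/r}$. A schedule of Kiefer criteria attains every exponent in this sequence, and no protocol with polynomial messages improves any of them. For polynomially many prompts, linear scaling takes $\Theta(\log d/\log\log d)$ rounds.

Two gaps remain. For growing $r$, Theorems 3 and 5 differ by a factor of order $r$. For an unrestricted number of prompts, the number of rounds needed for linear scaling lies between orders $\log d/\log\log d$ and $\log d$. The constants in Theorem 6 are also large, so the schedule of Theorem 3 is preferable at moderate dimension.

## A PROOFS FOR THE SCHEDULE

We use the Lieb–Thirring inequality: $\operatorname{tr}[(T^{1/2}AT^{1/2})^q]\le\operatorname{tr}(T^qA^q)$ for $A,T\succeq0$ and $q\ge1$.

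*Proof of Lemma 2.* The claim is invariant under invertible linear changes of coordinates, so assume $S=I$. Minimize $\operatorname{tr}P^{-p}$ over $\mathcal P_x$, or minimize $-\log\det P$ if $p=0$. The feasible set is bounded because $Z_x$ spans $\mathbb R^d$. The objective is strictly convex and diverges at singular matrices, so it has a unique minimizer $P$.

The Karush–Kuhn–Tucker conditions give weights $\lambda_z\ge0$, supported where $z^\top Pz=1$, such that
$$P^{-p-1}=\sum_z\lambda_zzz^\top .\tag{3}$$
Multiplying by $P$ and taking traces gives $\sum_z\lambda_z=\Phi_{x,p}(I)$. Hence $M=P^{-p-1}/\Phi_{x,p}(I)$ is the second moment of a distribution on $Z_x$.

Put $T=(pI+H)/(p+1)$. The arithmetic–geometric mean inequality, applied to each eigenvalue of $H$, gives $T^{-p-1}\preceq H^{-1}$. Therefore
$$\Phi_{x,p+1}(T)\le\operatorname{tr}\big[(T^{-1/2}P^{-1}T^{-1/2})^{p+1}\big]\le\operatorname{tr}(T^{-p-1}P^{-p-1})\le\Phi_{x,p}(I)\operatorname{tr}(H^{-1}M).\qquad∎$$

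*Proof of Theorem 3.* The derivative of the log-determinant from $\mu_t$ toward prompt $x$ is $d\operatorname{tr}(H_t^{-1}M_{x,t})-d$, and it is nonpositive. Lemma 2 now gives $\Phi_{x,t}(\bar H_t)\le d$ by induction. With (1), this proves (2).

We next check the messages. By Carathéodory's theorem, (3) needs at most $d(d+1)/2$ nonzero weights. The prompt posts the features of the responses in those pairs. The matrix $P$ still satisfies the optimality conditions when $Z_x$ is restricted to pairs of posted responses. By uniqueness, everyone can recompute $P$ and $M_{x,t}$, and then $\mu_t$ using a fixed tie-breaking rule.

In round $r$, prompt $x$ knows $M_{x,r}$ and $\mu_1,\dots,\mu_{r-1}$. Let $\bar M_x$ be the average of $M_{x,1},\dots,M_{x,r-1}$ with weights proportional to $\mu_t(x)$. If the total weight is zero, set $\bar M_x=M_{x,r}$. The prompt freezes the sampler of Lemma 1 for $(\bar M_x+M_{x,r})/2$. For $\mu=\frac1r\sum_t\mu_t$,
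$$\sum_x\mu(x)\frac{\bar M_x+M_{x,r}}2\succeq\frac1{2r}\sum_{t\le r}\sum_x\mu_t(x)M_{x,t}=\frac{\bar H_r}{2d}.$$
Lemma 1 and (2) give $Q\le8d^{1+1/r}$. ∎

## B PROOF OF THE LOWER BOUND

### B.1 THE NESTED FAMILY

Put $\alpha=\lfloor d^{1/r}/(r+1)\rfloor\ge2$ and $d_0=m_0=1$. Level $\ell$ has $g_\ell$ groups of prompts, where
$$g_\ell=r\alpha\quad(\ell<r),\qquad g_r=\lfloor d/d_{r-1}\rfloor-\alpha+1 .$$
Its dimension is $d_\ell=(\alpha-1+g_\ell)d_{\ell-1}$, and it has $m_\ell=g_\ell m_{\ell-1}$ prompts. Since $d/d_{r-1}\ge(r+1)\alpha$, we have $g_r\ge\frac r{r+1}d/d_{r-1}$. It follows that
$$d/e\le\Big(\frac r{r+1}\Big)^rd\le m_r\le d_r\le d .$$

The final features will lie on a grid of mesh $d^{-2}$. A message then takes at most $e^h$ values, with $h=CBd\log d$. Set $N_1=\alpha$, and $N_\ell=\lceil d^3h\rceil$ for $\ell\ge2$.

At each level, fix linear isometries $E_1,\dots,E_{N_\ell}:\mathbb R^{d_{\ell-1}}\to\mathbb R^{\alpha d_{\ell-1}}$ with
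$$\|E_i^\top E_j\|^2\le C/\alpha\qquad(i\ne j).\tag{4}$$
At level one, use the coordinate axes. At higher levels, write $q=d_{\ell-1}$ and choose independent uniform isometries. For fixed unit vectors $u,u'$, the spherical cap bound gives
$$\Pr(|\langle E_iu,E_ju'\rangle|>s)\le2e^{-\alpha qs^2/2}.$$
The operator norm is at most twice the maximum over two $1/4$-nets, each of size at most $9^q$. Also $q\ge d_1\ge d^{1/r}/4$, so $\log N_\ell\le Cq$. A union bound with $s^2=C/\alpha$ shows that a choice satisfying (4) exists.

**Inputs.** A level-zero input has the single vector $1\in\mathbb R$, which is special. A level-$\ell$ input consists of an isometry $O:\mathbb R^{\alpha d_{\ell-1}}\to\mathbb R^{d_\ell}$ and level-$(\ell-1)$ inputs $Y_1,\dots,Y_{N_\ell}$. Its vectors are $OE_jv$, where $v$ ranges over the vectors of $Y_j$. These are unit vectors indexed by paths $(j_\ell,\dots,j_1)$. Let $\nu_\ell$ be the law under which $O$ is uniform, each $Y_j$ has law $\nu_{\ell-1}$, and all components are independent.

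**Instances.** Split $\mathbb R^{d_\ell}$ into a shared block of dimension $(\alpha-1)d_{\ell-1}$ and $g_\ell$ private copies of $\mathbb R^{d_{\ell-1}}$. Fix isometries $\iota_{g,j}$ that send $E_jv$ to $v$ in private block $g$, and send $\operatorname{range}(E_j)^\perp$ onto the shared block. A random level-$\ell$ instance is generated by three independent choices.

1. Draw a uniform index $J\in[N_\ell]$ and a uniform orthogonal matrix $\Gamma$ on $\mathbb R^{d_\ell}$. Every prompt in group $g$ receives $O_g=\Gamma\iota_{g,J}$.
2. For each group, draw an independent level-$(\ell-1)$ instance. Prompt $x$ receives its input in that instance as $Y^x_J$.
3. Draw all decoys $Y^x_j$, $j\ne J$, independently from $\nu_{\ell-1}$.

The special path of a prompt is $J$ followed by its special path in the group's instance. Write $v_x$ for the corresponding vector. By induction and rotation invariance, each prompt's input has law $\nu_\ell$ and is independent of $J$.

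**Lemma 9.** *The special vectors are orthonormal. Every other vector has squared projection at most $C/\alpha$ on their span.*

*Proof.* Undo $\Gamma$ and use induction. The special vectors of different groups lie in different private blocks, which proves orthonormality. A vector whose path starts with $J$ lies in its group's private block, so the inductive bound applies. If its path starts with $j\ne J$, its component outside the shared block is $E_J^\top E_jv$ for a unit vector $v$. Now apply (4). ∎

### B.2 ROUND ELIMINATION

Consider protocols in which prompts see their exact level-$\ell$ inputs and have $\ell-1$ rounds of messages, each taking at most $e^h$ values. Let $\beta_\ell$ be the supremum, over such protocols and over prompts, of the probability that the prompt then names its special path.

**Lemma 10.** *We have $\beta_1=1/\alpha$ and $\beta_\ell\le\beta_{\ell-1}+1/d$ for $\ell\ge2$. In particular, $\beta_r\le2/\alpha$.*

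*Proof.* At level one there are no messages, and the input is independent of $J$.

For $\ell\ge2$, averaging lets us assume that the protocol is deterministic. Fix a prompt and let $g$ be its group. Let $\mathcal I$ be the level-$(\ell-1)$ instance of this group, including its special paths. Let $\Omega$ consist of $\Gamma$, $J$, and all inputs outside the group. Then $\Omega$ is independent of $\mathcal I$. Write $\xi=(\xi^x)$ for the group's first messages.

Given $(\Omega,\mathcal I)$, these messages are independent because the decoys are independent. The conditional law of $\xi^x$ depends only on $(O_g,J,Y_J^x)$. Subadditivity of entropy therefore gives
$$I(\mathcal I;\Omega,\xi)=I(\mathcal I;\xi\mid\Omega)\le\sum_{x\in g}I(Y^x_J;\xi^x\mid O_g,J).$$
The input of $x$ is independent of $J$ and has independent components. Each summand is thus
$$\frac1{N_\ell}\sum_jI(Y_j^x;\xi^x\mid O_g)\le\frac1{N_\ell}I(Y_1^x,\dots,Y_{N_\ell}^x;\xi^x\mid O_g)\le\frac h{N_\ell}.$$
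The total is at most $d^{-2}$. By Pinsker's inequality, the law of $(\mathcal I,\Omega,\xi)$ is within total variation $1/d$ of the product of the laws of $\mathcal I$ and $(\Omega,\xi)$.

We now build a protocol for level $\ell-1$. The prompts sample $(\Omega,\xi)$ from shared randomness. Each uses its actual input as $Y_J^x$. It independently samples its decoys conditionally on $(O_g,J,Y_J^x,\xi^x)$, choosing arbitrarily if that conditioning is impossible. The prompts then run the remaining $\ell-2$ rounds and simulate all outside prompts from $\Omega$.

Under the original law, the decoys of different prompts are conditionally independent given $(\mathcal I,\Omega,\xi)$, with exactly these conditional laws. The simulated and original executions therefore differ by at most $1/d$ in total variation. A correct level-$\ell$ path contains the correct level-$(\ell-1)$ path, which proves the recursion. Finally, $r/d\le1/\alpha$. ∎

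### B.3 A POORLY COVERED DIRECTION

*Proof of Proposition 4.* Embed the level-$r$ instance in $\mathbb R^d$. Give each prompt both signs of each of its vectors, with coordinates rounded toward zero to multiples of $d^{-2}$. Rounding moves a vector by at most $d^{-3/2}$. Add the responses $\pm e_j/d$ for $j\in[d]$, so that every prompt affinely spans $\mathbb R^d$.

A prompt can guess its special path by drawing from its frozen sampler. By Lemma 10, the expected mass on its special pair is at most $2/\alpha$. Let $\mathcal G$ be the set of prompts for which this mass is at most $4/\alpha$. Markov's inequality gives $\mathbb E|\mathcal G|\ge m_r/2$. Hence $|\mathcal G|\ge m_r/4$ with probability at least $1/3$. Fix a realization of the instance for which this probability, over the protocol's randomness, is at least $1/3$.

Let $\Pi$ project onto $\operatorname{span}\{v_x:x\in\mathcal G\}$. Special vectors of prompts outside $\mathcal G$ are orthogonal to this space. Lemma 9 and the rounding bound show that every prompt $x$ satisfies
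$$\operatorname{tr}(\Pi\Sigma_x)\le\mathbb E_{a\sim\pi_x}\|\Pi\phi(x,a)\|^2\le C/\alpha .$$
Thus $\operatorname{tr}(\Pi V_\mu)\le C/\alpha$ for every $\mu$. On the event $|\mathcal G|\ge m_r/4$, some $x\in\mathcal G$ therefore has
$$v_x^\top V_\mu v_x\le\frac C{\alpha|\mathcal G|}\le Cr\,d^{-1-1/r}.$$
The two special responses of $x$ differ by at least one in direction $v_x$. Whatever their center, one of them satisfies $|v_x^\top y_{x,a}|\ge1/2$. ∎

## C THE SUBLOGARITHMIC PROTOCOL

We prove Theorem 6. If $L$ is below any fixed constant, then $d$ is bounded and Theorem 3 suffices. Assume from now on that $L$ exceeds a sufficiently large absolute constant. Set
$$K=L^{1/20},\qquad \gamma=\frac{2\log K}L,\qquad w=\lceil16K^3\rceil .$$
Write $\langle A,A'\rangle=\operatorname{tr}(AA')$, and $\|P\|_x=\max_{z\in Z_x}z^\top Pz$ for $P\succeq0$. A matrix has *cost at most $\kappa$* if it is dominated by $\sum_x\sum_{z\in Z_x}\lambda_{x,z}zz^\top$ for nonnegative weights of total at most $\kappa$. In every cost bound below, each prompt knows its own weights.

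### C.1 THE PROTOCOL

**Warm start.** Run $\lceil L/\log K\rceil$ rounds of the schedule, posting messages in all of them. By (2), the resulting public matrix $S_0$ has cost at most $d$ and satisfies $\|S_0^{-1}\|_x\le K$. Put $G_0=S_0^{1/2}$ and $P_{x,-1}=S_0^{-1}/K$.

The protocol maintains $S_t=G_tG_t^\top$. Each step $t=0,1,\dots$ uses one round.

**Local update.** Let $f(X)=\log\operatorname{tr}\exp(-LX^{1/3})$. Prompt $x$ sets $P_{x,t}=P_{x,t-1}+\Delta$, where $\Delta\succeq0$ minimizes
$$f\big(G_t^\top(P_{x,t-1}+\Delta)G_t\big)+L\|\Delta\|_x .\tag{5}$$
A strictly convex symmetric function of the eigenvalues is strictly convex in the matrix (Lewis, 1996), so $f$ is strictly convex. The second term grows linearly in $\Delta$, while the first decreases at most sublinearly. Hence the minimizer exists and is unique.

Put
$$X_{x,t}=G_t^\top P_{x,t}G_t,\qquad F_{x,t}=f(X_{x,t}),\qquad F_t=\log\sum_xe^{F_{x,t}}.$$
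The optimality conditions for (5) give a distribution on the maximizers of $z^\top\Delta z$ whose second moment $M$ satisfies
$$e^{-F_{x,t}}\,G_tX_{x,t}^{-2/3}\exp(-LX_{x,t}^{1/3})G_t^\top\preceq3M .\tag{6}$$
By Carathéodory's theorem, $d(d+1)/2+1$ pairs suffice to represent $M$. The prompt posts their at most $2d^2$ responses. The optimality conditions still hold when $Z_x$ is restricted to posted pairs, so everyone can recompute $P_{x,t}$.

If $F_t\le-L$, the protocol stops. Otherwise we call step $t$ *live*.

**Global update.** Choose an orthonormal eigenbasis for each $X_{x,t}$. Give an eigenvector $u$ with eigenvalue $y^3$ the probability $e^{-Ly-F_t}$. This defines one distribution over the eigenvectors of all prompts, with expectation $\mathbb E_t$. For integers $k\ge0$, put
$$\rho_{t,k}=\mathbb E_t\big[uu^\top\mathbf 1\{2^{1-k}<y\le2^{2-k}\}\big],\qquad \rho_t=\sum_k\rho_{t,k}.$$
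Obtain $\widehat\rho_{t,k}$ from $d\rho_{t,k}$ by lowering every eigenvalue above $K^2$ to $K^2$. Let $\Pi_t$ project onto the eigenvectors of $d\rho_t$ with eigenvalue above $K$. At a live step, set
$$U_t=K\Pi_t+\sum_k4^k\widehat\rho_{t,k},\qquad G_{t+1}=G_t(I+\gamma U_t).$$

### C.2 COST AND STOPPING GUARANTEE

Both $S_t$ and $P_{x,t}$ increase with $t$, so $X_{x,t}\succeq I/K$. Every $k$ with $\rho_{t,k}\ne0$ therefore satisfies $2^k\le4K^{1/3}\le K$. Consequently,
$$\|U_t\|\le2K^4,\qquad w\gamma\|U_t\|\le\eta:=L^{-3/5}.\tag{7}$$
At a live step,
$$\Pr\nolimits_t(y>4)\le md\,e^{-4L+L}=e^{-2L}.\tag{8}$$

**Lemma 11.** *The sequence $F_t$ is nonincreasing, and $F_0\le L$. Each increment $S_{t+1}-S_t$ has cost at most $288\gamma d$. If the protocol stops at step $t$, then $\|S_t^{-1}\|_x\le3$ for every $x$.*

*Proof.* The eigenvalues of $G_t^\top PG_t$ are those of $P^{1/2}S_tP^{1/2}$, so they increase with $t$. Comparing (5) with $\Delta=0$ gives
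$$F_{x,t}+L\|P_{x,t}-P_{x,t-1}\|_x\le F_{x,t-1},$$
where $F_{x,-1}:=\log d$. This proves the first claim. Summing over steps gives $\|P_{x,t}\|_x\le2-F_{x,t}/L$.

At stopping, $q:=-F_{x,t}/L$ is at least one, and the definition of $f$ gives $X_{x,t}\succeq q^3I$. Hence $S_t^{-1}\preceq P_{x,t}/q^3$ and $\|S_t^{-1}\|_x\le(2+q)/q^3\le3$.

For the cost, note that
$$U_t\preceq2d\sum_k4^k\rho_{t,k}\preceq32d\,\mathbb E_t[y^{-2}uu^\top].$$
Averaging (6) with weights $e^{F_{x,t}-F_t}$ shows that $G_t\mathbb E_t[y^{-2}uu^\top]G_t^\top$ has cost at most three. Finally, (7) gives $S_{t+1}-S_t\preceq3\gamma G_tU_tG_t^\top$. ∎

### C.3 COMPARING TWO STEPS

**Lemma 12.** *Let $s<t\le s+w$ be live steps. Then*
$$\log K\sum_k2^{-k}\langle\rho_{t,k},U_s+\dots+U_{t-1}\rangle\le F_s-F_t+1 .\tag{9}$$
*Moreover, with $\delta_t=F_{t-1}-F_t$,*
$$\frac1d\sum_k\operatorname{tr}\widehat\rho_{t,k}\ge1-\frac{2\delta_t+4}{\log K}.\tag{10}$$

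*Proof.* Let
$$A=G_s^{-1}G_t=(I+\gamma U_s)\cdots(I+\gamma U_{t-1}),\qquad U=U_s+\dots+U_{t-1}.$$
By (7), $\|A-I-\gamma U\|\le\eta^2$ and $\|A\|^2\le2$. No factor of $A$ shortens a vector.

For a unit eigenvector $u$ of $X_{x,t}$ with eigenvalue $y^3$, put $v=Au/\|Au\|$. Since $P_{x,s}\preceq P_{x,t}$, we have $(Au)^\top X_{x,s}(Au)\le y^3$. Jensen's inequality then gives
$$v^\top X_{x,s}^{1/3}v\le y\|Au\|^{-2/3}.$$
Summing over the eigenbasis of $X_{x,t}$ gives $\sum vv^\top\preceq AA^\top\preceq2I$. For any symmetric $\Lambda$, another use of Jensen's inequality yields
$$2\operatorname{tr}\exp(-LX_{x,s}^{1/3}+\Lambda)\ge\sum_u\exp\big(-Ly\|Au\|^{-2/3}+v^\top\Lambda v\big).$$
Apply the Golden–Thompson inequality, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$, to the left side. Sum over prompts and apply Jensen's inequality under $\mathbb E_t$. The result is
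$$\mathbb E_t\Big[Ly\big(1-\|Au\|^{-2/3}\big)+v^\top\Lambda v\Big]\le F_s-F_t+\log\big(2\,\mathbb E_s[u^\top e^\Lambda u]\big).\tag{11}$$

For (9), take $\Lambda=0$ and discard the nonnegative terms with $y>4$. Because $1\le\|Au\|\le\sqrt2$,
$$1-\|Au\|^{-2/3}\ge\tfrac13(\|Au\|-1)\ge\tfrac13(\gamma u^\top Uu-\eta^2).$$
Thus (11) gives
$$\tfrac23L\gamma\sum_k2^{-k}\langle\rho_{t,k},U\rangle\le F_s-F_t+\log2+\tfrac43L\eta^2 .$$
This implies (9), since $L\gamma=2\log K$ and $L\eta^2=L^{-1/5}$.

For (10), take $s=t-1$. Using $U_{t-1}\succeq K\Pi_{t-1}$ and $2^k\le K$ in (9) gives
$$\langle\rho_t,\Pi_{t-1}\rangle\le(\delta_t+1)/\log K .\tag{12}$$
Let $\mathcal W$ be the span of all eigenvectors of the matrices $d\rho_{t,k}$ with eigenvalue above $K^2$. These matrices have total trace at most $d$, so $\dim\mathcal W\le d/K^2$. Let $\Pi'$ project onto $(I-\Pi_{t-1})\mathcal W$. This space is orthogonal to the range of $\Pi_{t-1}$, so (8) gives
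$$\mathbb E_{t-1}[u^\top\Pi'u]\le\frac Kd\cdot\frac d{K^2}+e^{-2L}\le\frac2K .$$
Apply (11) with $\Lambda=(\log K)\Pi'$. Its right side is at most $\delta_t+\log6$. Since $\|v-u\|=O(\eta)$, we obtain
$$\langle\rho_t,\Pi'\rangle\le(\delta_t+2)/\log K .\tag{13}$$
The space $\mathcal W$ lies in the range of the projector $\Pi_{t-1}+\Pi'$. Truncation therefore removes total trace at most $d\langle\rho_t,\Pi_{t-1}+\Pi'\rangle$. Combining (8), (12), and (13) proves (10). ∎

### C.4 PROGRESS OVER A WINDOW

**Lemma 13.** *If steps $s,\dots,s+w$ are live, then $D:=F_s-F_{s+w}\ge(w\log K)/64$.*

*Proof.* We may assume $D\le(w\log K)/8$. All time indices below range over $s+1,\dots,s+w$. Put $n_k=\frac1d\sum_t\operatorname{tr}\widehat\rho_{t,k}$. Summing (10) gives $w/2\le\sum_kn_k\le w$. By Cauchy–Schwarz,
$$\sum_k2^kn_k^2\ge\frac{(\sum_kn_k)^2}{\sum_k2^{-k}}\ge\frac{w^2}8 .$$
For each $k$, the bound $\|\widehat\rho_{t,k}\|\le K^2$ gives
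$$2\sum_{t'<t}\langle\widehat\rho_{t,k},\widehat\rho_{t',k}\rangle=\Big\|\sum_t\widehat\rho_{t,k}\Big\|_F^2-\sum_t\|\widehat\rho_{t,k}\|_F^2\ge d\,n_k^2-dK^2n_k .$$
Now sum (9) over $t$, using $\rho_{t,k}\succeq\widehat\rho_{t,k}/d$ and $U_{t'}\succeq4^k\widehat\rho_{t',k}$. Since $2^k\le K$ whenever $n_k\ne0$,
$$w(D+1)\ge\frac{\log K}2\sum_k2^k(n_k^2-K^2n_k)\ge\frac{\log K}2\Big(\frac{w^2}8-K^3w\Big)\ge\frac{w^2\log K}{32}.$$
The claim follows because $w\log K\ge64$. ∎

*Proof of Theorem 6.* At live steps, $-L<F_t\le L$. By Lemma 13, the protocol stops at a step $T\le128L/\log K+w$. Including the warm start and the freezing round, it uses $O(L/\log L)$ rounds.

We have $\gamma T\le257$. By Lemma 11, $S_T$ has cost at most $\kappa=(1+288\cdot257)d$, and $z^\top S_T^{-1}z\le3$ for every half-difference $z$. Each prompt normalizes its own weights and freezes the sampler of Lemma 1, choosing arbitrarily if its total weight is zero. Taking $\mu$ proportional to these totals gives a mixture that dominates $S_T/\kappa$. Hence $Q\le12\kappa=O(d)$. ∎
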